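\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Wm}{W_{\mathrm{max}}}
\newcommand{\Wa}{W_{\mathrm{area}}}

\title{Exactly Indistinguishable Ensembles of Non-Stationary Covariances
for All Epoch Lengths below the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-stationary system, the covariance matrix of $K$ time series changes
from epoch to epoch, and the matrices of all epochs form an ensemble. We ask
how much of this ensemble can be inferred from arbitrarily many epochs, each
providing $T<K$ independent, centered Gaussian amplitude vectors. We construct,
in closed form, pairs of ensembles with different spectra that generate exactly
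the same distribution of the data. For spectra in a fixed bounded interval, we
obtain three results. First, the worst-case ambiguity of the ensemble averaged
integrated spectral density is exactly $1-T/K$. Second, in the Wasserstein
distance the worst-case ambiguity is at least a constant times $1/T-1/K$. The
known upper bound of order $1/T$ is thus sharp whenever $T/K$ stays away from
one. Third, for fixed $T$ and $K\to\infty$, two limiting spectra can be made
exactly indistinguishable if and only if their first $T$ moments agree. In
contrast, for the Gaussian Wishart model with bounded aspect ratio and bounded
input matrices, two amplitude vectors per epoch determine the limiting spectrum.
\end{abstract}

\noindent{\it Keywords}: non-stationarity, multivariate statistics,
identifiability, random matrix theory

\section{Introduction}
\label{sec:intro}

Covariances measured in a complex system seldom stay constant. Those of stock
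returns are rearranged from one quarter to the next~\cite{Munnix,Schmitt}, and
those of electroencephalograms follow the state of the brain~\cite{Mueller}.
Schmitt \textit{et al.}~\cite{Schmitt} and Guhr and Schell~\cite{GS} turned this
observation into a model. A long record of $K$ time series is cut into epochs.
The covariance matrix is held fixed within each epoch, and the matrices of all
epochs are regarded as draws from a random matrix ensemble. Averages over
Gaussian or algebraic Wishart ensembles then give explicit heavy-tailed amplitude
distributions, and one of their parameters is proposed as a measure of
non-stationarity, see also Ref.~\cite{Manolakis}. Guhr and Schell stress that
their ensemble, unlike most ensembles of random matrix theory, is present in the
system itself. One may therefore ask whether it can be measured.

The difficulty is that epochs are short. Stationarity can be assumed only over
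a number $T$ of time steps which is often smaller than $K$. On the other hand,
there are many epochs, and one might hope that their number makes up for their
length. Our first aim is to show that it does not, by exhibiting different
ensembles which produce exactly the same data. We call them twins. Our second aim
is to find out how far apart the spectra of twins can be.

The two ends of the range are understood. For $T\ge K$, the ensemble is
determined by an elementary Laplace transform argument. For $T=1$, the Wishart
average coincides with an average over a single scalar
variance~\cite{Chetalova}, and Letac and Massam~\cite{LM} proved the same for
every orthogonally invariant ensemble. Identifiability theorems for mixtures
observed in groups~\cite{VS} assume finitely many components and do not apply
here. For a single covariance matrix, Kong and Valiant~\cite{KV} used unbiased
estimators of the first $T$ spectral moments~\cite{LNW} and showed that these
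moments fix the spectral density up to order $1/T$ in the Wasserstein distance.
This upper bound carries over to ensembles. The statistical lower bounds in
Refs.~\cite{LNW,KV}, like the recent ones for quantum states~\cite{FOW}, rest on
distributions that are merely close. Such distributions can be told apart when
the number of epochs is unlimited. We know of no published lower bound on the
spectral ambiguity which then remains for $1<T<K$.

Our results concern centered Gaussian amplitudes that are independent within an
epoch. The basic one is an identity between two explicit ensembles. For even $T$,
choose two interlacing sets of $K-T$ nonnegative numbers. Then there are twins of
which one always has the first set among its eigenvalues and the other the second
(Theorem~\ref{th:closed}). For spectra in a fixed bounded interval, we prove that
the largest possible difference between the integrated spectral densities of twins
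is exactly $1-T/K$, as a supremum (Theorem~\ref{th:max}). In the Wasserstein
distance it is at least a constant times $1/T-1/K$ (Theorem~\ref{th:area}). Hence
even epochs of length $0.99K$ improve on the moment bound by no more than a
constant factor. For fixed $T$ and $K\to\infty$, we characterize all limiting
spectra that twins can have (Theorem~\ref{th:fixed}). These are worst-case
statements. The Gaussian Wishart model with bounded aspect ratio and bounded input
matrices behaves much better: already for $T=2$, all of its twins share its
limiting spectrum (Theorem~\ref{th:wishart}). We do not determine the order of the
Wasserstein ambiguity in the window $K-T=o(K)$.

We formulate the problem in Sec.~\ref{sec:problem} and collect the tools in
Sec.~\ref{sec:methods}. Section~\ref{sec:results} contains the constructions and
the main theorems. Consequences for data analysis follow in Sec.~\ref{sec:data},
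and we conclude in Sec.~\ref{sec:concl}. One estimate is carried out in the
Appendix.

\section{Formulating the Inverse Problem and Outlining the Approach}
\label{sec:problem}

We define twins in Sec.~\ref{sec:epochs} and two measures for their distance in
Sec.~\ref{sec:widths}. The idea of the constructions is explained in
Sec.~\ref{sec:idea}.

\subsection{Epochs, Ensembles and Twins}
\label{sec:epochs}

As in Ref.~\cite{GS}, a dagger denotes the transpose and angular brackets denote
averages. An ensemble $P$ is a probability measure on the real symmetric, positive
semidefinite $K\times K$ matrices. In each epoch, a matrix $\Sigma$ is drawn from
$P$. Given $\Sigma$, the amplitude vectors $r(1),\ldots,r(T)$ are independent
centered Gaussians with covariance $\Sigma$. They are the columns of the
$K\times T$ data matrix $R$, whose characteristic function is
\begin{equation}
\bigl\langle\exp(\mathrm{i}\tr\Omega^\dagger R)\bigr\rangle
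=\Bigl\langle\exp\Bigl(-\frac12\tr\Omega^\dagger\Sigma\Omega\Bigr)\Bigr\rangle_P .
\label{eq:char}
\end{equation}
Different epochs are independent. In the limit of infinitely many epochs one
learns the distribution of $R$, and nothing more. We call two ensembles $P$ and
$Q$ \emph{twins of order $T$} if they give the same distribution of $R$. The
amplitude distributions of Ref.~\cite{GS} refer to a single time and correspond
to $T=1$.

\subsection{Spectral Densities and Their Widths}
\label{sec:widths}

Let $\mu_\Sigma$ be the measure with mass $1/K$ at each eigenvalue of $\Sigma$.
The ensemble averaged spectral density and its integral are
\begin{equation}
\rho_P=\langle\mu_\Sigma\rangle_P ,\qquad F_P(x)=\rho_P\bigl((-\infty,x]\bigr).
\end{equation}
If the amplitudes are normalized such that $\langle\Sigma\rangle=\mathds{1}_K$,
the system is stationary precisely when $\rho_P$ is concentrated at one. Thus
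$\rho_P$ describes the strength and the shape of the non-stationarity.

We fix an interval $I=[\lambda_-,\lambda_+]$ with $0\le\lambda_-<\lambda_+$.
Except in Sec.~\ref{sec:wishart}, all spectra are bounded. We define the widths
\begin{align}
\Wm(K,T)&=\sup_{P,Q}\ \sup_x|F_P(x)-F_Q(x)| ,\\
\Wa(K,T)&=\frac{2}{\lambda_+-\lambda_-}\sup_{P,Q}\int_I|F_P(x)-F_Q(x)|\,\dd x ,
\end{align}
where $P,Q$ run over all twins of order $T$ with spectra in $I$. The first
distance is that of Kolmogorov. The integral is the Wasserstein distance, which
equals the supremum of $\int f\,\dd(\rho_P-\rho_Q)$ over all $f$ with Lipschitz
constant one.

An estimator has the same distribution for both twins. By the triangle inequality,
its worst-case expected error is therefore at least half the width, whatever the
number of epochs. Conversely, if the distribution of $R$ is known, any compatible
ensemble is correct up to the width.

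\subsection{The Idea}
\label{sec:idea}

For rotation invariant ensembles, the data are encoded in the average of $T$
inverse square roots of the characteristic polynomial of $\Sigma$. A doubly
degenerate eigenvalue contributes a rational function to this average, and a
simple eigenvalue contributes a square root. Averaging over double eigenvalues
with a suitable weight produces a second square root. We will choose the weight
such that the two square roots can be exchanged. This gives twins in closed form.
Further twins are obtained by repeating an exact relation many times and hiding
the remainder in a small fraction of the epochs.

\section{Methods}
\label{sec:methods}

Two criteria for twins are derived in Sec.~\ref{sec:crit}. In
Sec.~\ref{sec:absorb}, we turn approximate relations into exact twins.
Section~\ref{sec:classical} lists the classical formulae that we need.

\subsection{Two Criteria}
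\label{sec:crit}

We repeatedly use that a Laplace transform which is finite on an open set
determines the distribution by its values there. In Eq.~\eqref{eq:char}, put
$\Omega=VM^{1/2}$ with a $K\times T$ matrix $V$ and a positive definite
$T\times T$ matrix $M$. The right hand side becomes the Laplace transform of
$V^\dagger\Sigma V$ at $M/2$. This proves the first criterion.

\begin{lemma}\label{lem:comp}
Two ensembles are twins of order $T$ if and only if, for every real $K\times T$
matrix $V$, they give the same distribution of $V^\dagger\Sigma V$.
\end{lemma}

Hence twins of order $T\ge K$ are equal, and twins of order $T$ are twins of every
lower order. The twin property is preserved under mixtures and under fixed maps
$\Sigma\mapsto H\Sigma H^\dagger$. It is also preserved under direct sums of
independent blocks, since $V^\dagger\Sigma V$ is then a sum of independent terms
of the same form. In particular, we may append the same fixed eigenvalues to both
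twins. We take Lemma~\ref{lem:comp} as the definition of twins for indefinite
symmetric matrices. The property is then invariant under
$\Sigma\mapsto\alpha\Sigma+\beta\mathds{1}_K$. Thus the widths do not depend on
$I$, and we may compute them for $I=[-1,1]$.

For real $z_1,\ldots,z_T$ above the spectral interval, define
\begin{equation}
Z_P(z)=\Bigl\langle\prod_{t=1}^T
\det(z_t\mathds{1}_K-\Sigma)^{-1/2}\Bigr\rangle_P .
\label{eq:Z}
\end{equation}
A shift of $\Sigma$ only shifts the $z_t$, so assume $\Sigma\ge0$. If $M$ is
symmetric with eigenvalues $1/z_t$, a Gaussian integration gives
\begin{equation}
\Bigl\langle\exp\Bigl(\frac12\tr MR^\dagger R\Bigr)\Bigr\rangle
=Z_P(z)\prod_{t=1}^Tz_t^{K/2}.
\end{equation}
These $M$ fill an open set. Knowing $Z_P$ is therefore equivalent to knowing the
distribution of $R^\dagger R$. We call an ensemble invariant if it is unchanged by
all orthogonal conjugations. In this case the distribution of $R$ is invariant
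under left multiplication by orthogonal matrices. It is then determined by that of
$R^\dagger R$, which labels the orbits. We arrive at the second criterion.

\begin{lemma}\label{lem:Z}
Twins of order $T$ satisfy $Z_P=Z_Q$. For invariant ensembles, the converse holds.
\end{lemma}

\subsection{Invisible Signed Measures}
\label{sec:absorb}

An invariant ensemble is the same as a probability measure on spectra, that is, on
unordered $K$-tuples. Definition~\eqref{eq:Z} extends linearly to finite signed
measures $\kappa$ on spectra in $I$. We call $\kappa$ \emph{invisible} if
$Z_\kappa=0$. Letting all $z_t$ tend to infinity shows that an invisible measure
has total mass zero.

We write $\|\kappa\|$ for the total mass of $|\kappa|$. The image of the product
of two measures under uniting the two spectra is denoted by
$\kappa\sqcup\kappa'$. Clearly
\begin{equation}
Z_{\kappa\sqcup\kappa'}=Z_\kappa Z_{\kappa'} ,\qquad
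\|\kappa\sqcup\kappa'\|\le\|\kappa\|\,\|\kappa'\| .
\label{eq:union}
\end{equation}

Suppose that $P_0,Q_0$ are invariant ensembles, that $\kappa$ is invisible, and
that $e=\kappa-(P_0-Q_0)$ satisfies $\|e\|\le\varepsilon$. The positive and
negative parts $e_\pm$ have the same mass $\varepsilon'\le\varepsilon$. Hence
\begin{equation}
P=\frac{P_0+e_+}{1+\varepsilon'} ,\qquad Q=\frac{Q_0+e_-}{1+\varepsilon'}
\end{equation}
are probability measures with invisible difference. Lemma~\ref{lem:Z} gives the
following.

\begin{lemma}\label{lem:absorb}
If $\|P_0-Q_0-\kappa\|\le\varepsilon$ for an invisible $\kappa$, there are invariant
twins $P\ge(1-\varepsilon)P_0$ and $Q\ge(1-\varepsilon)Q_0$ with spectra in $I$.
\end{lemma}

\subsection{Classical Formulae}
\label{sec:classical}

By Jackson's theorem~\cite{Cheney}, a function on $[-1,1]$ with Lipschitz constant
one is uniformly within $\pi/(2T+2)$ of a polynomial of degree at most $T$. If two
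probability measures on $[-1,1]$ have the same first $T$ moments, their
distribution functions therefore obey
\begin{equation}
\int_{-1}^1|F(x)-\widetilde F(x)|\,\dd x\le\frac{\pi}{T+1}.
\label{eq:jackson}
\end{equation}

With $\Delta$ denoting the Vandermonde determinant, the Cauchy--Vandermonde
identity~\cite{BF} for $2n$ variables $z_t$ and $n$ variables $y_j$ reads
\begin{equation}
\frac{\Delta(z)\Delta(y)}{\prod_{t,j}(z_t-y_j)}
=\pm\det\Bigl[1,z_t,\ldots,z_t^{n-1},
\frac1{z_t-y_1},\ldots,\frac1{z_t-y_n}\Bigr]_{t=1,\ldots,2n},
\label{eq:CV}
\end{equation}
where the sign depends only on $n$.

If $y_1,\ldots,y_n$ have a joint density proportional to
$\Delta^2(y)\prod_jw(y_j)$, then the mean number of points per unit length
is~\cite{Mehta}
\begin{equation}
w(y)\sum_{k=0}^{n-1}p_k^2(y)
=w(y)\max_{0\le\deg q<n}\frac{q^2(y)}{\int q^2(x)w(x)\,\dd x}.
\label{eq:christoffel}
\end{equation}
Here the $p_k$ are the orthonormal polynomials for $w$. The second form follows
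from the Cauchy--Schwarz inequality.

Finally, let $O$ be Haar distributed on one of the two components
$\mathrm{O}^\pm(K)$ of the orthogonal group, defined by $\det O=\pm1$, with
$K\ge2$. Its eigenvalues are pairs $\exp(\pm\mathrm{i}\theta_j)$ with
$\theta_j\in[0,\pi]$, together with the fixed eigenvalues
\begin{equation}
\begin{array}{c|cc}
 & \mathrm{O}^+(K) & \mathrm{O}^-(K)\\ \hline
K\text{ odd} & +1 & -1\\
K\text{ even} & \text{none} & +1,\,-1
\end{array}
\label{eq:table}
\end{equation}
By Weyl's formula~\cite[Theorem 3.1]{Meckes}, the joint density of the angles is
proportional to $\Delta^2(\cos\theta)$, multiplied by $\prod_j(1\mp\cos\theta_j)$
for each fixed eigenvalue $\pm1$. In all four cases, this is a polynomial of
degree $K-2$ in each $\cos\theta_j$.

\section{Derivations and Results for Twin Ensembles}
\label{sec:results}

Upper bounds are given in Sec.~\ref{sec:upper}. We construct twins in
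Secs.~\ref{sec:group} and~\ref{sec:closed} and evaluate the two widths in
Secs.~\ref{sec:max} and~\ref{sec:area}. Fixed epoch lengths are treated in
Sec.~\ref{sec:fixed}. We work on $[-1,1]$ throughout.

\subsection{General Considerations}
\label{sec:upper}

Since $\langle r(t)r^\dagger(t)\rangle=\Sigma$ for given $\Sigma$, independence
yields the cyclic moment formula of Refs.~\cite{LNW,KV},
\begin{equation}
\frac1K\bigl\langle\tr r(1)r^\dagger(1)\cdots r(j)r^\dagger(j)\bigr\rangle
=\int x^j\,\dd\rho_P(x) ,\qquad j=1,\ldots,T .
\label{eq:cyclic}
\end{equation}
Hence the spectral densities of twins share their first $T$ moments, a property
unaffected by affine rescaling. Equation~\eqref{eq:jackson} gives
\begin{equation}
\Wa(K,T)\le\frac{\pi}{T+1}.
\label{eq:uparea}
\end{equation}

Next, let $T\le K$. Let $n(x)$ and $n'(x)$ count the eigenvalues not exceeding $x$
of $\Sigma$ and of its upper left $T\times T$ block. Cauchy's interlacing theorem
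says $n'(x)\le n(x)\le n'(x)+K-T$. By Lemma~\ref{lem:comp}, twins have the same
$\langle n'(x)\rangle$. Thus $KF_P(x)$ and $KF_Q(x)$ lie in a common interval of
length $K-T$, and
\begin{equation}
\Wm(K,T)\le1-\frac TK .
\label{eq:upmax}
\end{equation}

\subsection{The Two Components of the Orthogonal Group}
\label{sec:group}

Let $P^\pm$ be the distribution of $\Sigma=(O+O^\dagger)/2$ for Haar distributed
$O\in\mathrm{O}^\pm(K)$. Both ensembles are invariant. We use the familiar fact
that $K-1$ columns of $O$ do not reveal its determinant. Given a $K\times(K-1)$
matrix $V$, choose a reflection $S$ with $SV=V$. The map $O\mapsto OS$ exchanges
the two Haar measures and leaves $V^\dagger OV$ unchanged. Hence $P^+$ and $P^-$
are twins of order $K-1$.

The spectrum of $\Sigma$ consists of the fixed eigenvalues~\eqref{eq:table} and
the double eigenvalues $\cos\theta_j$. Let $\tau_k(\cos\theta)=\cos k\theta$ be
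the Chebyshev polynomials. The density of the angles has degree $K-2$, so
$\langle\cos K\theta_j\rangle=0$. Only the fixed eigenvalues contribute to
$\langle\tr\tau_K(\Sigma)\rangle$, and we read off
\begin{equation}
\bigl|\langle\tr\tau_K(\Sigma)\rangle_{P^+}
-\langle\tr\tau_K(\Sigma)\rangle_{P^-}\bigr|=2 .
\label{eq:two}
\end{equation}
A primitive of $\tau_{K-1}$ has Lipschitz constant one and equals $\tau_K/(2K)$
plus terms of lower degree. The lower terms have equal averages by
Eq.~\eqref{eq:cyclic}. Consequently
\begin{equation}
\Wa(K,T)\ge\frac1{K^2}\qquad\text{for all }T<K .
\label{eq:groupbound}
\end{equation}

\subsection{Twins with Prescribed Eigenvalues}
\label{sec:closed}

The twins $P^\pm$ differ in very few fixed eigenvalues. We now move $K-T$ of them
at once. Choose $n,d\ge1$ and numbers $a_1<b_1<a_2<\cdots<a_d<b_d$. Put
\begin{equation}
A(z)=\prod_{i=1}^d(z-a_i),\qquad B(z)=\prod_{i=1}^d(z-b_i),\qquad
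E=\bigcup_{i=1}^d(a_i,b_i),
\end{equation}
and define on $E$ the two weights
\begin{equation}
w_A(y)=\frac1\pi\sqrt{\Bigl|\frac{A(y)}{B(y)}\Bigr|},\qquad
w_B(y)=\frac1\pi\sqrt{\Bigl|\frac{B(y)}{A(y)}\Bigr|}.
\end{equation}
Weights of this kind go back to Akhiezer~\cite{Akhiezer}. Let $P_A$ be the
invariant ensemble in dimension $K=2n+d$ with spectrum
\begin{equation}
a_1,\ldots,a_d,\ y_1,y_1,\ldots,y_n,y_n ,
\end{equation}
where the $y_j\in E$ have a joint density proportional to
$\Delta^2(y)\prod_jw_A(y_j)$. Define $P_B$ in the same way with the $b_i$ and $w_B$.

We first compute the Cauchy transforms of the weights. With the principal branch
in each factor, the function
\begin{equation}
h(z)=\prod_{i=1}^d\Bigl(\frac{z-a_i}{z-b_i}\Bigr)^{1/2}
\end{equation}
is analytic and nonzero outside the closure of $E$ and tends to one at infinity.
For $y\in(a_i,b_i)$, all factors but the $i$-th are positive, and
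$h(y\pm\mathrm{i}0)=\mp\mathrm{i}\pi w_A(y)$. The sign is the same on all
intervals because the $a_i$ and $b_i$ interlace. The endpoint singularities of
$h$ and $1/h$ are integrable. Cauchy's formula therefore gives
\begin{equation}
\int_E\frac{w_A(y)}{z-y}\,\dd y=h(z)-1,\qquad
\int_E\frac{w_B(y)}{z-y}\,\dd y=1-\frac1{h(z)} .
\end{equation}
Writing $y^k=z^k-(z^k-y^k)$, we obtain
\begin{equation}
\int_E\frac{y^kw_A(y)}{z-y}\,\dd y\equiv z^kh(z),\qquad
\int_E\frac{y^kw_B(y)}{z-y}\,\dd y\equiv-\frac{z^k}{h(z)} ,
\label{eq:cauchy}
\end{equation}
where $\equiv$ means equality up to a polynomial in $z$ of degree at most $k$.

For $T=2n$ and distinct $z_t>b_d$, we have
\begin{equation}
Z_{P_A}(z)\propto\prod_{t=1}^{2n}\frac1{\sqrt{A(z_t)}}
\int_{E^n}\frac{\Delta^2(y)}{\prod_{t,j}(z_t-y_j)}
\prod_{j=1}^nw_A(y_j)\,\dd y_j .
\end{equation}
This is an average of inverse characteristic polynomials, which we treat by the
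standard method~\cite{FS,BDS}. We insert Eq.~\eqref{eq:CV}, expand the remaining
factor $\Delta(y)$ and integrate column by column. Up to a constant, the integral
equals
\begin{equation}
\frac1{\Delta(z)}\det\Bigl[\,z_t^k\ \Big|\
\int_E\frac{y^kw_A(y)}{z_t-y}\,\dd y\,\Bigr],
\end{equation}
where $t$ labels the rows and $k=0,\ldots,n-1$ labels the columns in each half.
The polynomial terms in Eq.~\eqref{eq:cauchy} are removed by column operations
with the left half. We then multiply row $t$ by $A(z_t)^{-1/2}$ and use
$h/\sqrt A=1/\sqrt B$. This yields
\begin{equation}
Z_{P_A}(z)\propto\frac1{\Delta(z)}
\det\Bigl[\,\frac{z_t^k}{\sqrt{A(z_t)}}\ \Big|\
\frac{z_t^k}{\sqrt{B(z_t)}}\,\Bigr].
\label{eq:sym}
\end{equation}
The same steps for $P_B$ give the same determinant with its halves exchanged.
Hence the ratio of the positive functions $Z_{P_A}$ and $Z_{P_B}$ is constant. It
tends to one when all $z_t\to\infty$. By Lemma~\ref{lem:Z}, we have proved the
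following.

\begin{theorem}\label{th:closed}
For all $n,d\ge1$ and all $a_1<b_1<\cdots<a_d<b_d$, the ensembles $P_A$ and $P_B$
in dimension $K=2n+d$ are twins of order $T=2n$.
\end{theorem}

For $d=1$ and $E=(-1,1)$, these are the twins $P^-$ and $P^+$ in odd dimension.

\subsection{The Exact Width of the Integrated Density}
\label{sec:max}

Let $d=K-T\ge1$. We now show that the interlacing bound~\eqref{eq:upmax} cannot
be improved. The plan is to shift a single eigenvalue with the help of $T$ others
whose distribution hardly changes, and to reuse these $T$ eigenvalues $d$ times.

Let $[x]^k$ be the point mass at the spectrum consisting of $k$ copies of $x$, and
let $[x]=[x]^1$. Consider the twins of Sec.~\ref{sec:group} in dimension $T+1$.
By Eq.~\eqref{eq:table}, we can write
\begin{equation}
P^-=[-1]\sqcup\sigma ,\qquad P^+=\sigma' .
\end{equation}
Each of the measures $\sigma$ and $\sigma'$ describes double eigenvalues with a
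joint density and, possibly, a fixed eigenvalue $+1$.

For $0<\eta<1$, apply the map $x\mapsto\eta+(1-\eta)x$ to all eigenvalues. It
fixes $+1$ and sends $-1$ to $x_\eta=-1+2\eta$. Let $\sigma_\eta,\sigma'_\eta$ be
the images of $\sigma,\sigma'$. Affine changes of variables act continuously on
integrable functions, so
\begin{equation}
\varepsilon(\eta)=\|\sigma-\sigma_\eta\|+\|\sigma'-\sigma'_\eta\|
\longrightarrow0\qquad(\eta\to0).
\end{equation}
The images of twins are twins. Hence
\begin{equation}
\kappa=\bigl([-1]\sqcup\sigma-\sigma'\bigr)
-\bigl([x_\eta]\sqcup\sigma_\eta-\sigma'_\eta\bigr)
\end{equation}
is invisible, and it lies within $\varepsilon(\eta)$ of
$([-1]-[x_\eta])\sqcup\sigma$. We unite both measures with
\begin{equation}
\sum_{k=0}^{d-1}[-1]^k\sqcup[x_\eta]^{d-1-k},
\end{equation}
which has mass $d$. By Eq.~\eqref{eq:union}, the first result is invisible. The
second telescopes to $P_0-Q_0$, where
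\begin{equation}
P_0=[-1]^d\sqcup\sigma ,\qquad Q_0=[x_\eta]^d\sqcup\sigma
\end{equation}
are ensembles in dimension $K$. Lemma~\ref{lem:absorb} provides twins
$P\ge(1-\varepsilon)P_0$ and $Q\ge(1-\varepsilon)Q_0$, where
$\varepsilon=d\,\varepsilon(\eta)$ is as small as we wish. Almost surely, $P_0$
has exactly $d$ eigenvalues at the lower edge $-1$, and $Q_0$ has none. Thus
\begin{equation}
F_P(-1)-F_Q(-1)\ge(1-\varepsilon)\frac dK-\varepsilon .
\end{equation}
Together with Eq.~\eqref{eq:upmax}, this gives the exact width.

\begin{theorem}\label{th:max}
For all $1\le T\le K$,
\begin{equation}
\Wm(K,T)=1-\frac TK .
\end{equation}
Moreover, if $T<K$, $\lambda_-=0$ and $\varepsilon>0$, there are twins of order
$T$ of which one has rank $T$ and the other has rank $K$, each with probability
at least $1-\varepsilon$.
\end{theorem}

The second statement is best possible as well. The rank of $R$ is almost surely
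$\min(T,\operatorname{rank}\Sigma)$, so every rank below $T$ is visible.

\subsection{The Width in the Wasserstein Distance}
\label{sec:area}

The twins of Theorem~\ref{th:max} differ by a very small shift of many
eigenvalues. The width $\Wa$ also accounts for the size of the shift. To bound it
from below, we use Theorem~\ref{th:closed} with a set $E$ that fills $[-1,1]$ up
to $d-1$ gaps of length of order $1/n$. The fixed eigenvalues of $P_A$ sit at the
right ends of the gaps, and those of $P_B$ at the left ends. If the gaps are
narrow enough, the double eigenvalues rarely come close enough to compensate.

We make this precise in the Appendix. There is an absolute constant $\gamma>0$
such that, for every $n$ and every even $d$ with $2\le d\le2n$, one can choose
$E\subset[-1,1]$ and a function $f$ with Lipschitz constant one for which
\begin{equation}
\langle\tr f(\Sigma)\rangle_{P_A}-\langle\tr f(\Sigma)\rangle_{P_B}
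\ge\frac{\gamma d}{4n}.
\label{eq:gaps}
\end{equation}

Given $T<K$, put $n=\lceil T/2\rceil$. Suppose first that $K-2n\ge2$. Let $d$ be
the largest even number not exceeding $\min(K-2n,2n)$, and put $K_0=2n+d\le K$.
We take $\lfloor K/K_0\rfloor\ge K/(2K_0)$ independent blocks from $P_A$ or from
$P_B$, and fill up to dimension $K$ with common fixed eigenvalues. This gives
twins of order $2n\ge T$. Since $n\le T$,
\begin{equation}
\Wa(K,T)\ge\frac{\gamma d}{8nK_0}\ge\frac{\gamma}{8T}\,\frac d{K_0}.
\end{equation}
If $d=2n$, then $d/K_0=1/2$. Otherwise $d\ge K-2n-1\ge K-T-2$ and $d\ge2$, which
imply $2d\ge K-T$. In both cases $d/K_0\ge(K-T)/(2K)$.

If $K-2n\le1$, then $K-T\le2$ and $K\le3T$. Hence $1/T-1/K\le6/K^2$, and
Eq.~\eqref{eq:groupbound} suffices. With Eq.~\eqref{eq:uparea}, we arrive at the
following bounds.

\begin{theorem}\label{th:area}
There is an absolute constant $c>0$ such that, for all $1\le T<K$,
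\begin{equation}
c\Bigl(\frac1T-\frac1K\Bigr)\le\Wa(K,T)\le\frac\pi{T+1}.
\end{equation}
In particular, $\Wa(K,T)$ is of order $1/T$ uniformly in $T\le(1-\varepsilon)K$,
for every fixed $\varepsilon>0$.
\end{theorem}

\subsection{Fixed Epoch Length and Many Time Series}
\label{sec:fixed}

Let $T$ be fixed and $K\to\infty$. We consider the spectral measure $\mu_\Sigma$
of an individual epoch as a random element of the space of probability measures
with the weak topology. Its limit may be random.

We first find what twins must have in common. Define $c_1,\ldots,c_T$ by
$\prod_t(1-x/z_t)=1-\sum_jc_jx^j$. For a standard Gaussian vector $g$ independent
of $\Sigma$,
\begin{equation}
Z_P(z)\prod_{t=1}^Tz_t^{K/2}
=\Bigl\langle\exp\Bigl(\frac12\sum_{j=1}^Tc_j\,g^\dagger\Sigma^jg\Bigr)\Bigr\rangle .
\end{equation}
Near distinct $z_t$, the $c_j$ fill an open set. Twins therefore give the same
joint distribution of the $T$ numbers $g^\dagger\Sigma^jg/K$. For given $\Sigma$,
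these have means $\int x^j\dd\mu_\Sigma$ and variances at most $2/K$. Hence the
first $T$ moments of the limiting spectra of twins have the same joint
distribution.

We now show that there is no other constraint. To begin with, let $\mu$ and $\nu$
be nonrandom measures with the same first $T$ moments and with masses
$\mu_i,\nu_i$ at finitely many points $x_1,\ldots,x_J$. For a vector $\mathbf n$
of nonnegative integers, let $[\mathbf n]$ be the point mass at the spectrum in
which $x_i$ has multiplicity $2n_i$. Then
\begin{equation}
Z_{[\mathbf n]}(z)=\prod_{i=1}^J\zeta(x_i)^{-n_i},\qquad
\zeta(x)=\prod_{t=1}^T(z_t-x).
\end{equation}
Since $\zeta$ has degree $T$, we have $\sum_i(\mu_i-\nu_i)\zeta(x_i)=0$. With the
unit vectors $\mathbf e_i$, it follows that
\begin{equation}
\sum_{i=1}^J(\mu_i-\nu_i)\,[\mathbf n-\mathbf e_i]\quad
\text{is invisible whenever all }n_i\ge1 .
\label{eq:hole}
\end{equation}
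In words, the data cannot tell whether a double eigenvalue has been removed
according to $\mu$ or according to $\nu$.

For a large integer $k$, we start from the multiplicities
$p_i=\lceil k(\mu_i+\nu_i)+2k^{2/3}\rceil+1$. Let $\mathbf u_1,\ldots,\mathbf u_k$
and $\mathbf v_1,\ldots,\mathbf v_k$ be independent random vectors which equal
$\mathbf e_i$ with probabilities $\mu_i$ and $\nu_i$, respectively. We exchange
them one at a time, in the manner of Lindeberg,
\begin{equation}
\mathbf n_j=\mathbf p-\sum_{l\le j}\mathbf u_l-\sum_{l>j}\mathbf v_l ,
\qquad j=0,\ldots,k .
\end{equation}
Let $\mathcal G_j$ be the event that all entries of
$\mathbf n_j+\mathbf u_j=\mathbf n_{j-1}+\mathbf v_j$ are at least one. This
vector is independent of $\mathbf u_j$ and $\mathbf v_j$. By Eq.~\eqref{eq:hole},
the signed measure
\begin{equation}
\kappa=\sum_{j=1}^k\Bigl\langle\mathbf 1_{\mathcal G_j}
\bigl([\mathbf n_{j-1}]-[\mathbf n_j]\bigr)\Bigr\rangle
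\end{equation}
is invisible.

Let $\mathcal G$ be the event that all entries of $\sum_l\mathbf u_l$ and
$\sum_l\mathbf v_l$ are within $k^{2/3}$ of their means. It is contained in every
$\mathcal G_j$, and Hoeffding's inequality bounds the probability of its
complement by $4J\exp(-2k^{1/3})$. On $\mathcal G$, the sum telescopes. Let $P_0$
and $Q_0$ be the averages of $[\mathbf n_0]$ and $[\mathbf n_k]$ conditioned on
$\mathcal G$. Then
\begin{equation}
\|P_0-Q_0-\kappa\|\le(2k+2)\,4J\exp(-2k^{1/3})\longrightarrow0 .
\end{equation}
On $\mathcal G$, the entries of $\mathbf n_0$ and $\mathbf n_k$ are $k\mu_i$ and
$k\nu_i$, up to $O(k^{2/3})$. Lemma~\ref{lem:absorb} thus gives twins whose
spectral measures converge in probability to $\mu$ and $\nu$. Their dimension is
$2k+O(k^{2/3})$. Every large $K$ is reached by appending $o(K)$ common eigenvalues.

For the general case, let $\mathcal S$ be the compact set of pairs of probability
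measures on $[-1,1]$ with equal first $T$ moments. Finitely supported pairs are
dense in $\mathcal S$. Indeed, by Carath\'eodory's theorem, each measure can be
replaced by a finitely supported one with the same moments up to any given order,
and Eq.~\eqref{eq:jackson} bounds the error. Now suppose that the moment vectors
of two random measures have the same distribution. We draw this vector first and
then both measures conditionally on it. This gives a random element of
$\mathcal S$. Its distribution is a weak limit of distributions carried by
finitely many finitely supported pairs. For each of those we mix the twins
constructed above, and a diagonal sequence completes the proof.

\begin{theorem}\label{th:fixed}
Fix $T$, and let $\mu$ and $\nu$ be probability measures on $I$, possibly random.
The following are equivalent.
\begin{enumerate}
\item[(i)] There are twins $P_K,Q_K$ of order $T$ with spectra in $I$ such that
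$\mu_\Sigma$ converges in distribution to $\mu$ under $P_K$ and to $\nu$ under
$Q_K$ as $K\to\infty$.
\item[(ii)] The first $T$ moments of $\mu$ have the same joint distribution as
those of $\nu$.
\end{enumerate}
\end{theorem}

In particular, $\Wa(K,T)$ converges to the largest Wasserstein distance between
two probability measures on $[-1,1]$ with the same first $T$ moments.

\section{Consequences and Formulae for the Analysis of Data}
\label{sec:data}

We identify the measurable spectral averages in Sec.~\ref{sec:linear}. In
Sec.~\ref{sec:variants}, we transfer the lower bounds to algebraic tails and to
correlation matrices. The Wishart model is discussed in Sec.~\ref{sec:wishart}.

\subsection{General Considerations}
\label{sec:linear}

The upper bound in Theorem~\ref{th:area} is reached by the method of moments. One
averages the products in Eq.~\eqref{eq:cyclic} over the epochs and selects a
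measure on $I$ whose first $T$ moments are closest to the result. By the law of
large numbers, almost surely every limit point has the correct first $T$ moments,
so that Eq.~\eqref{eq:jackson} applies.

Moments are the only averages of this type that can always be measured. For $T<K$
and continuous $f$ on $I$, the average $\langle\tr f(\Sigma)\rangle$ agrees for all
twins if and only if $f$ is a polynomial of degree at most $T$. To see the
necessity, let $\omega=\rho_{P^+}-\rho_{P^-}$ in dimension $T+1$. By
Eqs.~\eqref{eq:cyclic} and~\eqref{eq:two}, its first nonzero moment has order
$T+1$. Rescaling these twins and appending eigenvalues shows that
$\int f(x+sy)\,\dd\omega(y)=0$ whenever $[x-s,x+s]\subset I$. In the interior of
$I$, this persists after convolution with a smooth kernel. A Taylor expansion in
$s$ shows that the smoothed function has vanishing derivative of order $T+1$, and
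the claim follows. For example, if $\lambda_->0$, neither
$\langle\ln\det\Sigma\rangle$ nor $\langle\tr\Sigma^{-1}\rangle$ is determined in
general by epochs shorter than $K$.

\subsection{Algebraic Tails and Correlation Matrices}
\label{sec:variants}

The algebraic amplitude distribution of Ref.~\cite{GS} arises from the Gaussian
one by multiplying $r(t)$ with an independent random factor. Twins remain
indistinguishable under this operation and under any fixed linear mixing of the
times within an epoch. All our lower bounds therefore hold in these cases, too.

The ambiguity is not caused by fluctuating variances. Let $K$ be even and $4T<K$.
Take twins of order $2T$ for a matrix $S$ of dimension $K/2$ with spectrum in
$[0,1/2]$, and form
\begin{equation}
\Sigma=\begin{bmatrix}\mathds{1}_{K/2}&S\\ S&\mathds{1}_{K/2}\end{bmatrix}.
\end{equation}
This is a correlation matrix. If $V$ has the upper and lower halves $V_1,V_2$,
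then $V^\dagger\Sigma V$ is a function of $[V_1\ V_2]^\dagger S\,[V_1\ V_2]$, so
we obtain twins of order $T$. The eigenvalues of $\Sigma$ are $1\pm\lambda$ for
the eigenvalues $\lambda$ of $S$, which preserves the Wasserstein distance. Thus,
even with a unit diagonal in every epoch, the worst-case ambiguity is at least a
constant times $1/T-4/K$.

\subsection{The Wishart Model at One and at Two Times}
\label{sec:wishart}

Both ensembles of Ref.~\cite{GS} can be written as
\begin{equation}
\Sigma=\frac1NC^{1/2}XDX^\dagger C^{1/2},
\label{eq:wishart}
\end{equation}
with fixed positive definite $C$ and $D$. The distribution of the $K\times N$
matrix $X$ is invariant under left multiplication by orthogonal matrices. By
Lemma~\ref{lem:comp}, the matrix $\xi C$ with the scalar
$\xi=(XDX^\dagger)_{11}/N$ is a twin of order one, in accordance with
Refs.~\cite{Chetalova,LM}. All four amplitude distributions of Ref.~\cite{GS} are
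thus also produced by systems whose correlations do not fluctuate at all.

Two times separate these explanations. For $\langle\Sigma\rangle=\mathds{1}_K$
and Gaussian amplitudes, Eq.~\eqref{eq:cyclic} gives
\begin{equation}
\frac1K\bigl\langle\tr(\Sigma-\mathds{1}_K)^2\bigr\rangle
=\frac1K\bigl\langle(r^\dagger(1)r(2))^2\bigr\rangle-1 .
\label{eq:pair}
\end{equation}
This measure of non-stationarity needs no model for the ensemble. For standard
Gaussian $X$ and unit matrices $C$ and $D$, it equals $(K+1)/N$, whereas the
scalar twin gives $2/N$.

In fact, pairs determine much more. Let $P_K$ be the ensemble~\eqref{eq:wishart}
with standard Gaussian $X$. Assume that $K/N$ and the operator norms of $C$ and
$D$ are bounded, and that $\mu_\Sigma\to\mu$ in probability, with $\mu$ nonrandom.
Let $Q_K$ be any twin of order two. For $s>0$, put
$\psi_s=\frac12\ln\det(\mathds{1}_K+s\Sigma)$. The averages
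\begin{equation}
\bigl\langle\exp(-j\psi_s)\bigr\rangle
=\Bigl\langle\exp\Bigl(-\frac s2\sum_{t=1}^jr^\dagger(t)r(t)\Bigr)\Bigr\rangle ,
\qquad j=1,2,
\end{equation}
are the same for both twins.

The function $\psi_s$ is the sum of $\frac12\ln(1+sx^2)$ over the singular values
$x$ of $C^{1/2}XD^{1/2}/\sqrt N$, and each term has derivative at most
$\sqrt s/2$. Hence $\psi_s$, as a function of $X$, has squared Lipschitz constant
at most $sL/4$, where $L$ is a bound for $K\|C\|\|D\|/N$. Put
$U=\exp(\langle\psi_s\rangle_{P_K}-\psi_s)$. Under $P_K$, Jensen's inequality
gives $\langle U\rangle\ge1$, and Gaussian concentration~\cite[Theorem 5.5]{BLM}
gives $\langle U^2\rangle\le\exp(sL/2)$. Both bounds then hold under $Q_K$, so
that $\langle(U-1)^2\rangle_{Q_K}\le\exp(sL/2)-1$. Chebyshev's inequality yields
\begin{equation}
Q_K\bigl(|\psi_s-\langle\psi_s\rangle_{P_K}|>1\bigr)
\le4\bigl(\exp(sL/2)-1\bigr).
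\label{eq:cheb}
\end{equation}

The mean $\langle\tr\Sigma\rangle/K$ is bounded and common to both twins.
Therefore the distributions of $\mu_\Sigma$ under $Q_K$ are tight. Let the random
measure $\mu'$ be a subsequential limit, and write
$\Lambda_s(\mu)=\int\ln(1+sx)\,\dd\mu(x)$. The same mean controls the tails of
this integral, because the logarithm grows sublinearly. Hence $2\psi_s/K$
converges in distribution to $\Lambda_s(\mu')$ under $Q_K$, and
$2\langle\psi_s\rangle_{P_K}/K$ converges to $\Lambda_s(\mu)$. It follows that the
probability of $\Lambda_s(\mu')\ne\Lambda_s(\mu)$ is bounded by the right hand
side of Eq.~\eqref{eq:cheb}.

The function $s\mapsto\Lambda_s$ is analytic for $s>0$, and its derivative
determines the Stieltjes transform. If $\mu'\neq\mu$, the two functions thus
differ for almost every $s$. Averaging over $0<s<s_0$ bounds the probability of
$\mu'\ne\mu$ by $4(\exp(s_0L/2)-1)$. Letting $s_0\to0$ proves our last result.

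\begin{theorem}\label{th:wishart}
Consider the ensembles~\eqref{eq:wishart} with standard Gaussian $X$ and with
$K/N$, $\|C\|$ and $\|D\|$ bounded. Suppose that $\mu_\Sigma$ converges in
probability to a nonrandom $\mu$ as $K\to\infty$. Then $\mu_\Sigma$ converges in
probability to $\mu$ for every sequence of twins of order two. No invariance or
boundedness of the twins is required.
\end{theorem}

This is consistent with Theorem~\ref{th:fixed}. What matters is not the limiting
spectrum of the Wishart ensemble, but the fact that its linear eigenvalue
statistics fluctuate only by amounts of order one.

\section{Conclusions}
\label{sec:concl}

We asked whether the ensemble of covariance matrices of a non-stationary system
can be measured. Without a model, it can in general be measured only if the epochs
are at least as long as the number of time series. For shorter epochs, we found
twins in closed form. For Gaussian amplitudes and spectra in a fixed bounded
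interval, the worst-case ambiguity of the integrated spectral density is exactly
$1-T/K$. In the Wasserstein distance it is of order $1/T$ as long as $T/K$ stays
away from one. For fixed $T$ and large $K$, the joint distribution of the first
$T$ spectral moments is all that is guaranteed to survive.

For the model of Guhr and Schell, this gives a warning and a remedy. A good fit of
the amplitude distribution does not show that correlations fluctuate. Pairs of
times within an epoch do measure the size of the fluctuations through
Eq.~\eqref{eq:pair}. Under the assumptions of Theorem~\ref{th:wishart}, their
distribution even fixes the whole limiting spectrum.

Two questions remain. We have not estimated how many epochs are needed to approach
the limits found here. Furthermore, our bounds on $\Wa$ do not match for
$K-T=o(K)$. For $T=K-1$, they leave the range between $1/K^2$ and $\pi/K$.

\appendix
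\section{Estimates for Twins with Narrow Gaps}

We prove Eq.~\eqref{eq:gaps}. Let $d=2m\le2n$ and $0<\gamma\le1/32$. Positive
constants $c_1,c_2,\ldots$ are absolute and, in particular, independent of
$\gamma$. For integers $i$, put
\begin{equation}
\ell=\frac1d,\qquad\delta=\frac\gamma n\le\frac\ell{16},\qquad
x_i=i\ell,\qquad\delta_i=\delta\max\Bigl(1-\frac{|i|}m,0\Bigr).
\end{equation}
Let $E$ be $(-1,1)$ with the $d-1$ gaps $[x_i,x_i+\delta_i]$, $|i|<m$, removed.
The roots of $A$ are $-1$ and the $x_i+\delta_i$. Those of $B$ are the $x_i$ and
$1$. Thus
\begin{equation}
\pi^2w_B^2(y)=\frac{1-y}{1+y}\prod_{|i|<m}\frac{|y-x_i|}{|y-x_i-\delta_i|}.
\label{eq:wB}
\end{equation}

We first show that only the nearest gap matters. For $y\in E$, choose $j$ such
that $s=y-x_j$ satisfies $|s|\le\ell/2$. For $k\neq0$, the factor with index $j+k$
is $(1-u_k)^{-1}$, where $u_k=\delta_{j+k}/(s-k\ell)$. Since $|u_k|\le1/(8|k|)$,
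its logarithm is $u_k+O(k^{-2})$. For $k\ge1$, the bound
$|\delta_{j-k}-\delta_{j+k}|\le2k\delta/m$ gives
\begin{equation}
|u_k+u_{-k}|=\Bigl|\frac{\delta_{j-k}-\delta_{j+k}}{s+k\ell}
+\frac{2s\,\delta_{j+k}}{s^2-k^2\ell^2}\Bigr|
\le\frac1{4m}+\frac1{12k^2}.
\end{equation}
As $|j|\le2m$, only $k<3m$ contribute. The sum of the logarithms is therefore
bounded by an absolute constant, and
\begin{equation}
c_1\,\frac{1-y}{1+y}\,\frac{|y-x_j|}{|y-x_j-\delta_j|}\le w_B^2(y)
\le c_2\,\frac{1-y}{1+y}\,\frac{|y-x_j|}{|y-x_j-\delta_j|}.
\label{eq:wlocal}
\end{equation}
The last fraction is read as one if $\delta_j=0$. Let $S$ be the union of the
intervals $[x_i-\delta,x_i+\delta]$, $|i|<m$. It contains all gaps and lies in
$[-1/2,1/2]$. Outside $S$ the last fraction is at least $1/2$, so that
\begin{equation}
w_B(y)\ge c_3\sqrt{1-y^2}\qquad\text{for }y\in(-1,1)\setminus S .
\label{eq:wlow}
\end{equation}

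Next, we show that a polynomial $q$ of degree less than $n$ cannot concentrate on
$S$. We use Gallagher's argument for the large sieve~\cite{Gallagher}. The function
$\phi(\theta)=q(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $n$.
In the norm of $L^2(0,\pi)$,
\begin{equation}
\|\phi\|^2=\int_{-1}^1q^2(y)\sqrt{1-y^2}\,\dd y,\qquad
\|\phi'\|\le n\|\phi\|,\qquad\phi^2(\theta)\le\frac{2n}\pi\|\phi\|^2 .
\label{eq:trig}
\end{equation}
The points $\arccos x_i$, $|i|<m$, are at least $\ell\ge1/(2n)$ apart. Hence the
intervals $J_i\subset(0,\pi)$ of length $1/(2n)$ centered at them do not overlap,
and
\begin{equation}
\sum_i\max_{J_i}\phi^2\le\sum_i\int_{J_i}
\bigl(2n\phi^2+2|\phi\phi'|\bigr)\dd\theta\le4n\|\phi\|^2 .
\end{equation}
The $i$-th interval of $S$ corresponds to a part of $J_i$ of length at most
$4\delta$. Thus $S$ contributes at most $16\gamma\|\phi\|^2\le\|\phi\|^2/2$ to
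the integral in Eq.~\eqref{eq:trig}. With Eq.~\eqref{eq:wlow}, we find
$\int_Eq^2w_B\,\dd y\ge c_3\|\phi\|^2/2$. For $|y|\le1/2$, Eq.~\eqref{eq:trig}
also gives $q^2(y)\le n\|\phi\|^2$. By Eq.~\eqref{eq:christoffel}, the mean
density of the points $y_1,\ldots,y_n$ under $P_B$ is at most $c_4n\,w_B(y)$ on
$E\cap[-1/2,1/2]$.

Finally, we choose the test function
\begin{equation}
f(y)=\sum_{|i|<m}\max\bigl(\delta_i-|y-x_i-\delta_i|,0\bigr).
\end{equation}
The terms have disjoint supports in $[-1/2,1/2]$, so $f$ has Lipschitz constant
one. Since $f\ge0$, the fixed eigenvalues of $P_A$ alone give
\begin{equation}
\langle\tr f(\Sigma)\rangle_{P_A}\ge\sum_i\delta_i=m\delta .
\end{equation}
At the fixed eigenvalues of $P_B$, the function $f$ vanishes. Within $E$, the
$i$-th term is nonzero only on $(a,a+\delta_i)$ with $a=x_i+\delta_i$. There,
Eq.~\eqref{eq:wlocal} gives $w_B(y)\le c_5\sqrt{\delta_i/(y-a)}$, whose integral
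is $2c_5\delta_i\le2c_5\delta$. Counting each $y_j$ twice, we obtain
\begin{equation}
\langle\tr f(\Sigma)\rangle_{P_B}
\le2\sum_i\delta_i\cdot c_4n\cdot2c_5\delta=4c_4c_5\gamma\,m\delta .
\end{equation}
We fix $\gamma$ so small that $4c_4c_5\gamma\le1/2$. The difference of the two
averages is then at least $m\delta/2=\gamma d/(4n)$, as claimed.

\end{document}
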